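\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{Midpoint Normalization: A Short Proof of\\ Posterior Consistency for KD-BIRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel density Bayesian inverse reinforcement learning (KD-BIRL) builds a posterior over reward functions from a likelihood estimated on training tasks. The main theorem of \citet{kdbirl} says that this posterior concentrates near the rewards that generate the expert's behavior. Their argument uses a quotient space, an existence theorem for uniformly consistent estimators, and Schwartz's theorem. We give a short, self-contained proof that needs none of these. To rule out the rewards near a wrong one, we divide the likelihood by the average of the wrong density and the true density. Because a harmonic mean is smaller than an arithmetic mean, the numerator in Bayes' rule then has exponentially small expectation. This replaces both the tests of the classical proof and the induction on Hellinger affinities used in proofs without tests. As in the original argument, the training set grows first. We also make the bandwidth condition precise, and show by example that the theorem is false without these two qualifications.
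\end{abstract}

\section{Introduction}
\label{sec:intro}
In inverse reinforcement learning (IRL), one watches an expert act and asks which reward explains the actions. Several rewards may do so equally well, and Bayesian IRL reports this ambiguity as a posterior distribution \citep{birl}. KD-BIRL \citep{kdbirl} estimates the likelihood from $m$ demonstrations with known rewards, then applies it to $n$ demonstrations with an unknown reward $R^\star$. Its theoretical guarantee is posterior consistency: if the reward space is compact and the prior charges every Kullback--Leibler (KL) neighborhood of $R^\star$, the posterior settles on rewards whose demonstration distributions are close to the expert's.

The published proof delegates its main steps. It cites kernel smoothing theory for the likelihood estimate. It then passes to a quotient of the reward space, obtains tests from \citet[Lemma 10.6]{vdv}, and applies the theorem of \citet{schwartz}. In this work, we prove the result from basic measure theory and the strong law of large numbers. We make three contributions.
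\begin{enumerate}
\item We bound the posterior mass near a wrong reward by a single first-moment computation, which we call midpoint normalization (Section~\ref{sec:methods}). It requires no tests, concentration inequalities, induction, or identifiability.
\item We prove the whole consistency theorem (Section~\ref{sec:theory}). This includes the passage from convergence of the estimated likelihood to convergence of the posterior, which the original argument leaves implicit.
\item We show that the two limits in the theorem cannot be taken arbitrarily, and that the published bandwidth conditions need a correction when the bandwidths differ (Section~\ref{sec:examples}).
\end{enumerate}
Section~\ref{sec:related} compares the argument with earlier ones, Section~\ref{sec:preliminaries} fixes the setting, and Section~\ref{sec:discussion} discusses scope. The complete proof is Appendix~\ref{apd:proofs}. Appendix~\ref{apd:examples} verifies the examples and plays no part in that proof.

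\section{Related Work}
\label{sec:related}
\textbf{Consistency through tests}. \citet{schwartz} treats the numerator and denominator of Bayes' rule separately. For the numerator, one constructs tests, bounds their errors exponentially, and splits the posterior mass according to the outcome \citep[Chapter 6]{gvdv}. The recent approach to parametric models of \citet{bfw} takes the weak consistency obtained in this way as its input. We keep the standard treatment of the denominator by Fatou's lemma \citep[Lemma 4]{bsw}, and the finite covering argument that goes back to \citet{wald}. Our simplification concerns the numerator.

\textbf{Consistency without tests}. \citet{walker} bounds the square root of the numerator instead. The simplest complete versions we know are those of \citet[Lemma 3.6 and Theorem 3.7]{choi} and \citet[Proposition 3 and Theorem 1]{rsm}. One first bounds the affinity between the truth and every mixture over a small set of alternatives. One then extends the bound to $n$ samples by induction, using that each predictive density is such a mixture. We need neither step.

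The closest argument to ours is Remark~3 of \citet{rsm}, which divides by a fixed alternative density and applies the Cauchy--Schwarz and Jensen inequalities. It assumes that the resulting expected likelihood ratio is continuous in the parameter. This can fail under the hypotheses of KD-BIRL (Section~\ref{sec:methods}). Dividing by the midpoint makes that continuity automatic and removes the need for fractional moments. Averaging with the true density to control a likelihood ratio is itself a familiar device in maximum likelihood theory \citep{bm,vdg}. Our bounded ratio is also an affine function of the robust test statistic of \citet{suresh}.

\textbf{Estimated likelihoods}. The $L_1$ consistency of kernel estimators for arbitrary densities is classical \citep{devroye}. Our Lemma~\ref{lem:ckde} is a conditional form of it, proved by the usual bias--variance split and the identity of \citet{scheffe}. Comparing an approximate posterior with the exact one through their unnormalized densities is also standard; see, for example, \citet{frazier}. Our first example exploits the sensitivity of a kernel estimator's KL loss to tails, a phenomenon studied by \citet{hall}.

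\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Problem setting}
We encode a state-action pair as a point $x=(s,a)$ of $\cX=\mathbb{R}^k\times\mathbb{Z}^l$, where $k,l\ge0$. Integrals over $\cX$ use Lebesgue measure in the continuous coordinates and counting measure in the discrete ones. Each reward $R\in\cR\subseteq\mathbb{R}^d$ determines a probability density $p_R(x)=p(x\mid R)$, jointly measurable in $(x,R)$. We write $p_\star=p_{R^\star}$ and $\KL(R^\star,R)=\KL(p_\star\|p_R)=\int p_\star\log(p_\star/p_R)$. The prior $\cP$ has density $\nu$.

The sampling model is the one underlying the proof of \citet{kdbirl}. The training samples $(Y_j,R_j)$, $j\le m$, are i.i.d.\ with density $f(x,R)=\nu(R)p_R(x)$, taken to be zero for $R\notin\cR$. The test demonstrations $X_1,X_2,\dots$ are i.i.d.\ with density $p_\star$ and independent of the training samples.

We will use Scheff\'e's identity: if $g_1,g_2$ are probability densities, then $g_1-g_2$ integrates to zero, so
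\begin{equation}
\label{eq:scheffe}
\|g_1-g_2\|_1=2\int(g_1-g_2)_+,\qquad\text{where } 0\le(g_1-g_2)_+\le g_1 .
\end{equation}

\subsection{Conditional kernel density estimation}
Let $K(x)\propto e^{-|x|^2/(2h)}$ and $K'(R)\propto e^{-|R|^2/(2h')}$ be probability densities on $\cX$ and $\mathbb{R}^d$, with bandwidths $h,h'$ depending on $m$. The conditional kernel density estimator (CKDE) is
\[
\widehat p_m(x\mid R)=\frac{\sum_{j=1}^m K(x-Y_j)K'(R-R_j)}{\sum_{j=1}^m K'(R-R_j)} .
\]
It is a positive probability density in $x$, bounded by $\sup K$. The KD-BIRL posterior and the exact posterior are
\[
\cP_m^n(dR)\propto\prod_{i=1}^n\widehat p_m(X_i\mid R)\,\cP(dR),
\qquad
\cP^n(dR)\propto\prod_{i=1}^n p_R(X_i)\,\cP(dR).
\]
The normalizing constants of the kernels have no effect on $\cP_m^n$.

\subsection{Standing assumptions}
The original theorem inherits smoothness and bandwidth hypotheses from the lemma preceding it \citep[Lemma 5.1]{kdbirl}. We use them in the following form.
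\begin{itemize}
\item[(A1)] The map $R\mapsto p_R$ is continuous in $L_1$.
\item[(A2)] As $m\to\infty$, we have $h,h'\to0$ and $m\,h^{k/2}(h')^{d/2}\to\infty$.
\end{itemize}
By \eqref{eq:scheffe} and dominated convergence, (A1) holds whenever $p(x\mid R)$ is continuous in $R$. It is therefore weaker than the original requirement of two derivatives.

The published conditions on the vanishing bandwidths are
\begin{equation}
\label{eq:printed}
m\,h^{(k+l+d)/2}\to\infty,\qquad m\,(h')^{d/2}\to\infty .
\end{equation}
They imply (A2) when the joint estimate uses one bandwidth in all coordinates, as it does in Appendix~C of that paper. They also imply (A2) whenever $h=O(h')$ or $k=0$. In general they do not, and Section~\ref{sec:examples} shows that the theorem can then fail.

\section{Methods}
\label{sec:methods}
Fix a wrong reward $R_0$, meaning that $\|p_{R_0}-p_\star\|_1>0$, and let $U$ be a neighborhood of it. Bayes' rule is unchanged if every likelihood is divided by the same function $q$, positive at the data. By independence, the numerator of $\cP^n(U)$ then has expectation
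\[
\E\int_U\prod_{i=1}^n\frac{p_R(X_i)}{q(X_i)}\,\cP(dR)=\int_U\rho(R)^n\,\cP(dR),
\qquad \rho(R)=\int p_R\,\frac{p_\star}{q}.
\]
We would like $\rho$ to be continuous with $\rho(R_0)<1$, so that this expectation decays exponentially for small $U$.

The two obvious choices fail. Suppose that all densities are positive. The customary choice $q=p_\star$ gives $\rho\equiv1$, which is why earlier proofs turn to tests or square roots. The choice $q=p_{R_0}$ gives $\rho(R_0)=1$, and $\rho$ may be infinite everywhere else. This happens, for instance, on the segment of mixtures joining a Gaussian $p_{R_0}$ to a Cauchy $p_\star$.

The midpoint $q=(p_\star+p_{R_0})/2$ has both properties. The ratio $p_\star/q$ is at most $2$, so $\rho$ is continuous. Moreover, $\rho(R_0)$ is the integral of the harmonic mean of two different densities, so it is less than $1$. The change costs nothing in the denominator of Bayes' rule, because $\KL(p_\star\|q)\ge0$.

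\section{Theoretical Guarantees}
\label{sec:theory}
We begin with the likelihood estimate. The posterior integrates over rewards, so we only need to control the error on average over the prior.

\begin{lemma}
\label{lem:ckde}
Under \textup{(A2)},
\[
\eta_m:=\E\int\|\widehat p_m(\cdot\mid R)-p_R\|_1\,\cP(dR)\xrightarrow[m\to\infty]{}0 .
\]
\end{lemma}

Lemma~\ref{lem:ckde} needs no smoothness and no lower bound on the prior density. We now state the consistency theorem \citep[Theorem 5.2]{kdbirl}, with the order of limits used in its original proof made explicit.

\begin{theorem}
\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. Suppose that $\cR$ is compact and that $\cP(\{R:\KL(R^\star,R)<\delta\})>0$ for every $\delta>0$. For $\epsilon>0$, let $B_\epsilon=\{R:\|p_R-p_\star\|_1<\epsilon\}$. Then
\[
\lim_{n\to\infty}\ \lim_{m\to\infty}\ \cP_m^n(B_\epsilon)=1
\]
in the following sense:
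\begin{itemize}
\item[(i)] for each $n$, $\cP_m^n(B_\epsilon)\to\cP^n(B_\epsilon)$ in probability as $m\to\infty$;
\item[(ii)] $\cP^n(B_\epsilon)\to1$ almost surely as $n\to\infty$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} also lets the two sample sizes grow together when training data are plentiful. By (i), we can choose $m_0(n)$ so that $\E|\cP_m^n(B_\epsilon)-\cP^n(B_\epsilon)|\le1/n$ for all $m\ge m_0(n)$. Then $\cP_m^n(B_\epsilon)\to1$ in probability whenever $n\to\infty$ and $m\ge m_0(n)$.

Assumption (A2) enters only through $\eta_m\to0$. By \eqref{eq:scheffe} and dominated convergence, this also follows if $\widehat p_m(x\mid R)\to p_R(x)$ in probability at each $(x,R)$. Our proof therefore covers every bandwidth sequence for which the conclusion of the original Lemma~5.1 is true. Appendix~\ref{apd:proofs} proves the lemma and the theorem.

\section{Examples}
\label{sec:examples}
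The original statement displays $m\to\infty$ and $n\to\infty$ on a single arrow. One may ask whether it holds for arbitrary growth of $m$ and $n$, and whether \eqref{eq:printed} alone suffices. A single model answers both questions negatively.

Take $\cX=\mathbb{R}$ and $\cR=I_0\cup I_1$, where $I_0=[0,1]$, $I_1=[3,4]$ and $R^\star=1/2$. The prior is uniform on each interval and gives $I_0$ mass $\alpha=10^{-6}$. Let $p_R=u$ on $I_0$ and $p_R=v$ on $I_1$, where
\[
u(x)=\frac{8}{3\pi(1+x^2)^3},\qquad v(x)=\frac{1}{\pi(1+x^2)} .
\]
The prior and likelihood are smooth on $\cR$ and $\cX\times\cR$, and they and their derivatives are square-integrable. The KL condition holds, and $B_\epsilon=I_0$ for small $\epsilon$.

\begin{proposition}
\label{prop:examples}
In this model, the following hold.
\begin{itemize}
\item[(a)] Let $h=h'=m^{-0.95}$, which satisfies both \textup{(A2)} and \eqref{eq:printed}. There is a sequence $n(m)\to\infty$ such that $\cP_m^{n(m)}(I_0)\to0$ in probability.
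\item[(b)] Let $h=m^{-2/3}$ and $h'=m^{-5/3}$, which satisfies \eqref{eq:printed} but not \textup{(A2)}. Then $\limsup_{m\to\infty}\E\,\cP_m^n(I_0)\le2^{1-n}$ for every $n\ge6$.
\end{itemize}
\end{proposition}

In both cases the posterior concentrates on the wrong interval. In (a), a very large test set reaches tails that the training samples from $I_0$ have not covered. In (b), a typical kernel window is empty, and the posterior follows chance matches, which are more frequent where training rewards are dense.

\section{Discussion}
\label{sec:discussion}
We have proved the consistency of KD-BIRL from two elementary estimates: a variance bound for the kernel estimator, and the inequality between harmonic and arithmetic means. Since the argument excludes wrong rewards one neighborhood at a time, rewards that are equivalent to each other need no special handling. The proof of part (ii) applies unchanged to any dominated model that is $L_1$-continuous on a compact parameter space, and to any prior satisfying the KL condition.

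\textbf{Limitations} Like the original proof, ours treats demonstrations as independent. It does not address dependence within a trajectory, or training sets confined to a fixed finite list of rewards. It also gives no rate at which $\epsilon$ may shrink.

\textbf{Future Work} Proposition~\ref{prop:examples} shows that some restriction on the growth of $n$ relative to $m$ is needed in general. It would be useful to find the sharp restriction under tail conditions on the likelihood, and to learn whether a kernel with heavier tails removes it.

\appendix
\section{Proofs for Lemma~\ref{lem:ckde} and Theorem~\ref{thm:main}}
\label{apd:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ckde}]
Let $\kappa(x,R)=K(x)K'(R)$, let $\widehat f=\frac1m\sum_j\kappa(\cdot-(Y_j,R_j))$, and let $\bar f=\E\widehat f=\kappa*f$. By (A2), $b:=(\sup\kappa/m)^{1/2}\to0$. Pointwise, $\operatorname{Var}\widehat f\le b^2\bar f$, so $\E|\widehat f-\bar f|\le b\bar f^{1/2}\le b\bar f+b$. Hence \eqref{eq:scheffe} gives
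\[
\tfrac12\,\E\|\widehat f-f\|_1
\le\int\min\{f,\ |f-\bar f|+b\bar f+b\}
\le\|f-\bar f\|_1+b+\int\min\{f,b\}.
\]
The last term tends to $0$ by dominated convergence. The first is at most $\int\kappa(z)\|f-f(\cdot-z)\|_1\,dz$, which tends to $0$ because translation is continuous in $L_1$ and $\kappa$ concentrates at the origin.

Finally, $\widehat f=\widehat\nu\,\widehat p_m$, where $\widehat\nu(R)=\int\widehat f(x,R)\,dx$. Thus $\nu\,|\widehat p_m-p_R|\le|\nu-\widehat\nu|\,\widehat p_m+|\widehat f-f|$. Integrating, and using $\|\nu-\widehat\nu\|_1\le\|f-\widehat f\|_1$, we obtain $\eta_m\le2\,\E\|\widehat f-f\|_1\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $L(R)=\prod_{i\le n}p_R(X_i)$ and $\widehat L(R)=\prod_{i\le n}\widehat p_m(X_i\mid R)$. Almost surely $0<\int L\,d\cP<\infty$. Indeed, $L(R)>0$ almost surely whenever $\KL(R^\star,R)<\infty$, and $\E[L(R)/L(R^\star)]\le1$ for every $R$. Replacing one factor at a time shows that the $L_1$ distance between $n$-fold product densities is at most $n$ times the distance between their factors. Therefore
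\[
\E\left[\frac{1}{L(R^\star)}\int|\widehat L-L|\,d\cP\right]
\le\E\int\big\|\widehat p_m(\cdot\mid R)^{\otimes n}-p_R^{\otimes n}\big\|_1\,\cP(dR)
\le n\eta_m\to0 .
\]
Since $L(R^\star)$ does not depend on $m$, we get $\int|\widehat L-L|\,d\cP\to0$ in probability. So the numerator and denominator of $\cP_m^n(B_\epsilon)$ converge in probability to those of $\cP^n(B_\epsilon)$.

\medskip
(ii) By (A1), the set $\cR\setminus B_\epsilon$ is compact. It therefore suffices to show that each $R_0\notin B_\epsilon$ has a neighborhood $U$ with $\cP^n(U)\to0$ almost surely.

Let $q=(p_\star+p_{R_0})/2$ and $\rho(R)=\int p_R\,p_\star/q$, with $0/0=0$. Since $p_\star/q\le2$, the function $\rho$ is continuous. Since $p_\star$ and $p_{R_0}$ differ on a set of positive measure,
\[
\rho(R_0)=\int\frac{2p_\star p_{R_0}}{p_\star+p_{R_0}}<\int\frac{p_\star+p_{R_0}}{2}=1 .
\]
So for some $\delta>0$ the open set $U=\{R:\rho(R)<e^{-2\delta}\}$ contains $R_0$. Write Bayes' rule as
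\[
\cP^n(U)=\frac{\int_U\Lambda_n\,d\cP}{\int_{\cR}\Lambda_n\,d\cP},
\qquad
\Lambda_n(R)=e^{n\delta}\prod_{i=1}^n\frac{p_R(X_i)}{q(X_i)} .
\]

\emph{The numerator tends to $0$.} Its expectation is $e^{n\delta}\int_U\rho^n\,d\cP\le e^{-n\delta}$, so its sum over $n$ is almost surely finite.

\emph{The denominator tends to $\infty$.} Let $V=\{R:\KL(R^\star,R)<\delta\}$, and note that $0\le\KL(p_\star\|q)\le\log2$. For each $R\in V$, the strong law gives
\[
\tfrac1n\log\Lambda_n(R)\to\delta-\KL(R^\star,R)+\KL(p_\star\|q)>0\quad\text{almost surely.}
\]
By Fubini's theorem, almost surely $\Lambda_n(R)\to\infty$ for $\cP$-almost every $R\in V$. Since $\cP(V)>0$, Fatou's lemma gives $\int_{\cR}\Lambda_n\,d\cP\to\infty$.
\end{proof}

\section{Proof for Proposition~\ref{prop:examples}}
\label{apd:examples}
We may compute the posterior with $g(x,R)=\sqrt{2\pi h}\;\widehat p_m(x\mid R)$. Put
\[
\Delta_j(x,R)=\frac{(x-Y_j)^2}{h}+\frac{(R-R_j)^2}{h'},\qquad
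\Delta=\min_j\Delta_j,\qquad
r(R)=\min_j\frac{(R-R_j)^2}{h'} .
\]
The function $g$ is a weighted average of numbers in $(0,1]$. Comparing each sum in the CKDE with its largest term, we get
\begin{equation}
\label{eq:sandwich}
m^{-1}e^{-\Delta/2}\le g\le\min\{1,\ m\,e^{(r-\Delta)/2}\}.
\end{equation}
Let $Z_0$ and $Z_1$ be the integrals of $\prod_{i\le n}g(X_i,R)$ against $\cP$ over $I_0$ and $I_1$. Then $\cP_m^n(I_0)\le Z_0/Z_1$. Below, ``with high probability'' means with probability tending to $1$ as $m\to\infty$, and $c,C$ denote positive constants.

\begin{proof}[Proof of (a)]
Let $G$ be the event that some training sample has $R_j\in I_0$ and $|Y_j|\le1$. It holds with high probability.

\emph{Upper bound on $Z_0$.} Let $T=m^{0.18}$. Let $W$ consist of the points of $[T,2T]$ at distance at least $2$ from every $Y_j$ with $R_j\in I_0$. The expected number of such $Y_j$ above $T-2$ is $O(mT^{-5})=o(T)$. So with high probability $W$ has length at least $T/2$, and then $\int_Wu\ge cm^{-0.9}$.

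On $G$, for $x\in W$ and $R\in I_0$, we have $\Delta\ge4/h$ and $r\le1/h$. For large $m$, \eqref{eq:sandwich} then gives $\log g(x,R)\le-\mathbf 1_W(x)/h$ on $\mathbb{R}\times I_0$. Conditionally on such training data, the strong law yields
\[
\limsup_{n\to\infty}\tfrac1n\log Z_0\le-cm^{0.05}\quad\text{almost surely.}
\]

\emph{Lower bound on $Z_1$.} For $R\in I_1$, let $D=h\Delta(x,R)$, the squared distance from $(x,R)$ to the nearest training sample. For $t\le1$, the disc of radius $\sqrt t$ about $(x,R)$ has $f$-mass at least $ct/(1+x^2)$. Hence $\Pr(D>t)\le e^{-cmt/(1+x^2)}$, and $\E\min\{D,1\}\le C(1+x^2)/m$. On $G$ we have $D\le18(1+x^2)$, so $\E[D\mathbf 1_G]\le C(1+x^2)^2/m$.

Since $\int(1+x^2)^2u(x)\,dx<\infty$, the variable $M=\int_{I_1}\int\Delta(x,R)u(x)\,dx\,dR$ satisfies $\E[M\mathbf 1_G]\le C/(mh)\to0$. Thus $M\le2$ with high probability. In that case Jensen's inequality over $I_1$, the bound \eqref{eq:sandwich} and the strong law give
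\[
\liminf_{n\to\infty}\tfrac1n\log Z_1\ge-\log m-1\quad\text{almost surely.}
\]

For large $m$ we have $cm^{0.05}>\log m+1$. It follows that $\limsup_n\E\,\cP_m^n(I_0)\to0$ as $m\to\infty$, and any sufficiently fast-growing $n(m)$ has the required property.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $n\ge6$ and condition on the test points $x_1,\dots,x_n$, which are almost surely distinct. Put
\[
\sigma=\sqrt h,\qquad \tau=\sqrt{h'},\qquad
\lambda=m\sigma\tau\Big(\prod_iv(x_i)\Big)^{1/n},\qquad
S(R)=\sum_i\Delta(x_i,R).
\]
Define $t>0$ by $(\lambda t^2/2)^n=t\tau$. Then $\lambda\asymp m^{-1/6}$ and $t\asymp m^{\gamma}$, where $\gamma=(n-5)/(12n-6)\in(0,1/12)$. In particular $t\sigma$, $t\tau$ and $\lambda t^2$ tend to $0$.

\emph{Lower bound on $Z_1$.} Choose $\lfloor1/(t\tau)\rfloor$ disjoint intervals $J\subset I_1$ of length $t\tau$. Call $J$ full if each box $[x_i-t\sigma,x_i+t\sigma]\times J$ contains a training sample. A fixed number of disjoint boxes with masses $\beta_i=o(1/m)$ are all occupied with probability $(1+o(1))\prod_i(m\beta_i)$. So the number $N$ of full intervals satisfies
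\[
\E N\to\mu:=(4(1-\alpha))^n\ge2^n,\qquad \E[N(N-1)]\to\mu^2 .
\]
By Chebyshev's inequality, a full interval exists with probability at least $1-2^{-n}-o(1)$. On it $S\le2nt^2$, so \eqref{eq:sandwich} gives $Z_1\ge\frac12t\tau\,m^{-n}e^{-nt^2}$.

\emph{Upper bound on $Z_0$.} Let $R\in I_0$ and let $m$ be large. If $S(R)\le9nt^2$, the $n$ indices attaining the minima in $S(R)$ are distinct and have rewards in $I_0$. Uniformly in $R$,
\[
\E\big[e^{-\Delta_1(x_i,R)/t^2}\mathbf 1\{R_1\in I_0\}\big]
\le\pi\alpha t^2\sigma\tau\,(u(x_i)+o(1))\le3\pi\alpha t^2\sigma\tau\,v(x_i),
\]
because $u\le\frac83v$. Markov's inequality and a union bound over tuples of distinct indices now give
\[
\Pr(S(R)\le9nt^2)\le e^{9n}(3\pi\alpha\lambda t^2)^n=(6\pi e^9\alpha)^n\,t\tau\le2^{-n}t\tau .
\]
The function $\sqrt S$ is $(\sqrt n/\tau)$-Lipschitz. So if $S\le4nt^2$ somewhere in $I_0$, the set $\{R\in I_0:S(R)\le9nt^2\}$ has length at least $t\tau$. By Fubini's theorem and Markov's inequality, this has probability at most $2^{-n}$.

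Also, $r\le1$ throughout $I_0$ with high probability. Indeed, $I_0$ is covered by $O(1/\tau)$ subintervals of length $\tau$, each of which misses all training rewards with probability at most $e^{-\alpha m^{1/6}}$. Outside these exceptional events, \eqref{eq:sandwich} gives $Z_0\le(2m)^ne^{-2nt^2}$.

Combining the two bounds, with conditional probability at least $1-2^{1-n}-o(1)$,
\[
\cP_m^n(I_0)\le\frac{2(2m^2)^n}{t\tau}\,e^{-nt^2}\longrightarrow0 .
\]
The claim follows by averaging over the test points with the reverse Fatou lemma.
\end{proof}

\end{document}
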